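# Deep Submodular Functions with Fixed Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep submodular function (DSF) is a network with non-negative weights and concave activations, evaluated on sets. Bilmes and Bai proved that DSFs gain expressive power with every layer when all concave functions are allowed. We ask what remains of the family when the activations must come from a given set $\Phi$, with no limit on width or depth. We show that the networks over $\Phi$ can all be represented by DSFs of some bounded depth if and only if every member of $\Phi$ is a Bernstein function. Otherwise, some $k$-layer networks over $\Phi$ need $\Omega(k)$ layers whatever activations are used to rewrite them. We then show that a single index $q\in[2,\infty]$, computed from $\Phi$, determines how much of the DSF family these networks reach. If $q=\infty$, they approximate every DSF arbitrarily well. If $q<\infty$, they cannot even approach $\min(|A|,2)$ on three elements, and the best factor within which they approximate all monotone $k$-layer DSFs is $k^{1/(q-1)+o(1)}$. For the logistic function and the hyperbolic tangent, this factor is $\Theta(\sqrt k)$.

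## 1 Introduction

Submodular functions describe diversity and coverage and can be optimized with guarantees, so it is natural to learn them from data. The deep submodular functions (DSFs) of Dolhansky and Bilmes [12] and Bilmes and Bai [4] were designed for this purpose. A DSF is a neural network with non-negative weights and non-decreasing concave activations. The main theorems of [4] say that DSFs go beyond the one-layer family of SCMMs (sums of concave functions of modular functions, plus a modular term), that each further layer enlarges the family, and that some matroid rank functions are never reached.

These theorems let each unit use any concave function, and the networks that witness the hierarchy are built from the truncation $\min(x,c)$. To train a DSF, however, one must choose the activations. The list in [4, Section 3.1] includes powers, logarithms, sigmoids, soft minima and truncations.

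For ordinary networks this choice does not affect what can be approximated, since every continuous non-polynomial activation is universal [13]. Work on non-negative weights has studied the approximation of monotone functions of real variables [9, 15, 16] and the limits of rectified linear units [1]. For DSFs, De and Chakrabarti [10] observe that the theory gives no advice on the choice, and they learn the concave function instead. We know of no work that asks how the family itself depends on the activations.

In this paper we answer two forms of this question, for an arbitrary set $\Phi$ of activations.

The first is whether depth still helps. It follows from classical results [2, 7] that networks with Bernstein activations, such as $\sqrt x$, $\log(1+x)$ and $1-e^{-x}$, compute only coverage functions. We prove that this is the only way in which depth can collapse. A single non-Bernstein activation produces $k$-layer networks that no DSF with $o(k)$ layers represents (Theorem 4.5).

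The second is whether depth can make up for the missing activations. We attach to $\Phi$ an index $q(\Phi)$ that measures how abruptly its members can bend. The networks over $\Phi$ are dense in the DSFs exactly when the index is infinite (Theorem 5.6). Otherwise their worst-case error on monotone $k$-layer DSFs is a factor $k^{1/(q(\Phi)-1)+o(1)}$, however deep they are (Theorem 5.7). The closest earlier result is that of Devanur et al. [11], who showed that one truncated modular function is within a factor $e/(e-1)$ of a coverage function. Our lower bounds rest on a linear inequality that bounds the surplus of a set by the surpluses of its pairs, with a constant independent of depth (Theorem 5.2).

The index also bears on how much depth helps (Theorem 5.8). Section 6 works out the consequences for common activations.

## 2 Background and Motivation

Ground sets are finite, and set functions vanish on $\emptyset$. We write $f(A\mid P)=f(A\cup P)-f(P)$ and $[n]=\{1,\dots,n\}$. A bar over a family denotes its closure in $\mathbb R^{2^V}$. An inclusion between families is meant to hold on every ground set $V$.

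### 2.1 DSFs over a Set of Activations

An *activation* is a continuous non-decreasing concave function $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi(0)=0$. Throughout, $\Phi$ is a set of activations, at least one of which is not linear.

**Definition 2.1.** Let $\mathcal N_0(\Phi)$ be the non-negative modular functions. Let $\mathcal N_k(\Phi)$ consist of the conic combinations of functions $h$ and $\phi\circ h$, where $h\in\mathcal N_{k-1}(\Phi)$ and $\phi\in\Phi$. Put
$$\mathrm{DSF}_k(\Phi)=\{g+m_\pm:\ g\in\mathcal N_k(\Phi),\ m_\pm\text{ modular}\}.$$
We omit $k$ for the union over all $k$, and we omit $\Phi$ when all activations are allowed.

Thus $\mathrm{DSF}$ is the family of [4] and $\mathrm{DSF}_1$ is the family of SCMMs. Layers may be skipped, and the final sum is not counted as a layer. Every member of $\mathcal N$ is monotone and submodular [4, Section 5.1]. To allow non-negative biases, one replaces $\Phi$ by
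$$\Phi^+=\{x\mapsto\phi(b+x)-\phi(b):\ \phi\in\Phi,\ b\ge0\}.$$

We say that $g$ is *within a factor $\alpha$* of $f$ if $f/\alpha\le\gamma g\le f$ for some $\gamma>0$.

**Definition 2.2.** Let $\alpha_\Phi(k)$ be the infimum of those $\alpha$ such that every monotone $f\in\mathrm{DSF}_k$, on every ground set, is within a factor $\alpha$ of a member of $\mathrm{DSF}(\Phi)$.

The approximating network may have any depth. Allowing limits of networks does not change $\alpha_\Phi(k)$. Indeed, we may disconnect the elements with $f(v)=0$. Then $f$ is positive on all non-empty sets of remaining elements, so pointwise convergence is also multiplicative convergence.

### 2.2 Coverage Functions and Bernstein Functions

A *coverage function* is a conic combination of the functions $A\mapsto\mathbf 1[A\cap S\ne\emptyset]$, $S\subseteq V$. Coverage functions form a closed convex cone that contains $\mathcal N_0$ and lies in $\mathcal N_1$.

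An activation is *Bernstein* if it is smooth on $(0,\infty)$ and $(-1)^{r-1}\phi^{(r)}\ge0$ for all $r\ge1$. We use two facts from [17, Chapter 3]. Pointwise limits of Bernstein functions are Bernstein. Also, an activation is Bernstein if and only if
$$\phi(x)=\beta x+\int_{(0,\infty)}(1-e^{-sx})\,\nu(ds)\tag{1}$$
for some $\beta\ge0$ and some non-negative measure $\nu$.

## 3 Relevant Properties of Networks and Activations

### 3.1 Truncations, Minors and the Final Modular Term

On a finite set of points, an activation agrees with a conic combination of truncations [18]. Hence, for $k\ge1$, each member of $\mathcal N_k$ is a sum of functions $\min(h,c)$ with $h\in\mathcal N_{k-1}$.

**Lemma 3.1 (Minors and Groups).**

(a) If $f\in\mathcal N_k$, then $f(\cdot\mid P)$, restricted to any subset of $V\setminus P$, is in $\mathcal N_k$.

(b) If $f\in\overline{\mathrm{DSF}(\Phi)}$ and $A_1,\dots,A_n$ are disjoint, then $X\mapsto f(\bigcup_{i\in X}A_i)$ is in $\overline{\mathrm{DSF}(\Phi)}$.

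*Proof.* Part (a) follows by induction, because conditioning $\min(h,c)$ on $P$ gives $\min\bigl(h(\cdot\mid P),(c-h(P))_+\bigr)$. For (b), add up the input weights of each $A_i$ and pass to limits. ∎

The next lemma carries out total normalization [8] inside the network.

**Lemma 3.2 (Monotone DSFs Need No Negative Term).** Every monotone $f\in\mathrm{DSF}_k$ is in $\mathcal N_k$.

*Proof.* Write $1_v(A)=\mathbf 1[v\in A]$. We claim that if $g\in\mathcal N_k$ and $0\le\epsilon\le g(v\mid V-v)$, then $g-\epsilon1_v\in\mathcal N_k$.

This is clear for $k=0$. For $k\ge1$ we can divide $\epsilon$ among the summands of $g$, so assume $g=\min(h,c)$ with $h\in\mathcal N_{k-1}$ and $\epsilon>0$. Then $h(V-v)\le c-\epsilon$ and $\epsilon\le h(v\mid V-v)$. The first inequality gives
$$g-\epsilon1_v=\min(h-\epsilon1_v,\ c-\epsilon),$$
and the second gives $h-\epsilon1_v\in\mathcal N_{k-1}$ by induction.

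Now let $f=g+m_\pm$ be monotone. Absorb the positive part of $m_\pm$ into $g$, and subtract the negative part one element at a time. Each step is allowed because $f(v\mid V-v)\ge0$, and it leaves the gains of the other elements unchanged. ∎

Call an activation $\theta$ *available* from $\Phi$ if $\theta\circ h\in\overline{\mathcal N(\Phi)}$ whenever $h\in\overline{\mathcal N(\Phi)}$. Members of $\Phi$ are available by continuity. Availability is preserved by composition, by rescaling $\theta(x)$ to $a\theta(bx)$ with $a,b>0$, and by pointwise limits that are activations.

### 3.2 The Index of a Set of Activations

Let $\phi'$ be the right derivative, and let
$$M_\phi(t)=\phi(t)-t\phi'(t)\qquad(t>0)$$
be the intercept of the tangent at $t$. This function is non-decreasing and right-continuous, and $0\le M_\phi\le\phi$. It vanishes identically only if $\phi$ is linear. Differentiating $\phi(u)/u$ gives
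$$\frac{\phi(s)}s-\frac{\phi(t)}t=\int_s^t\frac{M_\phi(u)}{u^2}\,du\qquad(0<s\le t).\tag{2}$$

**Definition 3.3 (Order and Index).** For $q\ge2$ and $K\ge1$, we say that $\Phi$ has *order $q$ with constant $K$* if
$$M_\phi(\lambda t)\le K\lambda^qM_\phi(t)\qquad\text{for all }\phi\in\Phi,\ t>0,\ \lambda\ge1.$$
The *index* $q(\Phi)$ is the infimum of the orders of $\Phi$, and it is $\infty$ if there are none.

This is a uniform version of the upper Matuszewska index [5]. It can also be read in terms of the *surplus* of [4, Section 5.4],
$$\mathcal S_f(A)=\sum_{a\in A}f(a)-f(A).$$
A unit gives two elements of weight $t$ the surplus $\sigma_\phi(t)=2\phi(t)-\phi(2t)$. Concavity gives $M_\phi(t)\le\sigma_\phi(t)\le M_\phi(2t)$, so using $\sigma$ in Definition 3.3 changes only $K$. In particular, $q(\Phi)$ is finite exactly when there is a constant $D$ with $\sigma_\phi(2t)\le D\sigma_\phi(t)$ for all $\phi\in\Phi$ and $t>0$.

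**Lemma 3.4 (A Test for the Order).** Let $q\ge2$, let the activation $\phi$ be $C^2$ on $(0,\infty)$, and put $\rho=-\phi''$. If $\rho(x)/x^{q-2}$ is non-increasing, then $\{\phi\}^+$ has order $q$ with constant $1$.

*Proof.* We have $M_\phi(t)=\int_0^ts\rho(s)\,ds$. Hence
$$M_\phi(\lambda t)=\lambda^2\int_0^ts\rho(\lambda s)\,ds\le\lambda^qM_\phi(t).$$
The hypothesis passes to the shifts of $\phi$, since $((b+x)/x)^{q-2}$ is non-increasing. ∎

## 4 Depth Collapses Only for Bernstein Activations

### 4.1 The Coverage Case

We first show that every choice of activations reaches the coverage functions, and identify the choices that reach nothing else.

**Lemma 4.1.** Every coverage function is in $\overline{\mathcal N(\Phi)}$.

*Proof.* Choose $\phi\in\Phi$ and $t$ with $M_\phi(t)>0$, and let $\psi(x)=\phi(tx)/\phi(t)$. Then $\psi(1)=1$ and $\psi'(1)<1$. For $x\ge1$ we have $1\le\psi(x)\le1+\psi'(1)(x-1)$. So the iterates of $\psi$, applied to $|A\cap S|$, converge to $\mathbf 1[A\cap S\ne\emptyset]$. ∎

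The next lemma belongs to the classical theory of completely alternating functions [2, 7]; see [6] for a recent account of these functions. The smoothing in part (b) is that of Szász [19].

**Lemma 4.2.**

(a) If $\phi$ is Bernstein and $g$ is a coverage function, then so is $\phi\circ g$.

(b) If the activation $\phi$ is not Bernstein, there are $t>0$ and $d$ such that $X\mapsto\phi(t|X|)$ is not a coverage function on $[d]$.

*Proof.* (a) Let $g(A)=\sum_Sw_S\mathbf 1[A\cap S\ne\emptyset]$. Select each $S$ independently with probability $1-e^{-sw_S}$. The union of the selected sets meets $A$ with probability $1-e^{-sg(A)}$, so $1-e^{-sg}$ is a coverage function. Now use (1).

(b) For disjoint $P,R$ with $R\ne\emptyset$, a coverage function satisfies
$$\sum_{Y\subseteq R}(-1)^{|Y|+1}g(P\cup Y)=\sum_{S\supseteq R,\ S\cap P=\emptyset}w_S\ge0.$$
Suppose that all the functions $\phi(t|X|)$ are coverage functions. Then $(-1)^{r-1}\Delta_t^r\phi(ti)\ge0$ for all integers $r\ge1$ and $i\ge0$, where $\Delta_t$ is the forward difference with step $t$.

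Let $\phi_t(x)=\mathbb E\,\phi(tZ)$, where $Z$ is Poisson with mean $x/t$. Termwise differentiation gives $\phi_t^{(r)}(x)=t^{-r}\mathbb E\,\Delta_t^r\phi(tZ)$, so $\phi_t$ is Bernstein. As $t\to0$, $tZ\to x$ in $L^2$. Since $\phi$ is continuous and grows at most linearly, $\phi_t\to\phi$. Hence $\phi$ is Bernstein. ∎

For example, the nested square roots that motivate DSFs in [4, Section 4] define a coverage function, and therefore an SCMM.

### 4.2 A Quantity Bounded by the Number of Layers

The hierarchy proof in [4, Section 6.2] uses three sets that have a surplus together but none in pairs. We will see in Section 5.1 that no set of activations with finite index can produce this pattern. We therefore take a different route. We add up the distance from the coverage functions over many scales, and show that each layer contributes a bounded amount to the total.

Fix $d$ and a multiple $L$ of $d$. Let $V_k=[L]^k$, so that $V_0$ has one element. For $k\ge1$, the set $V_k$ splits into $L$ *blocks* $\{r\}\times V_{k-1}$, each identified with $V_{k-1}$. Collect them into *groups* $G_1,\dots,G_d$ of $L/d$ consecutive blocks. The *$i$-th scan* visits all blocks in cyclic order, starting with the first block of $G_i$.

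For a set function $f$ on $V_k$, define the following.

- The function $\bar f$ on $[d]$ is given by $\bar f(X)=f(\bigcup_{i\in X}G_i)$.
- The set $P_{i,r}$ is the union of the first $r-1$ blocks of scan $i$.
- The function $f_{i,r}$ is $f(\cdot\mid P_{i,r})$, restricted to the $r$-th block of scan $i$.

Let $\delta(g)$ be the distance, in the maximum norm, from $g$ to the coverage functions on $[d]$. Put $\mathcal D_0=0$ and
$$\mathcal D_k(f)=\delta(\bar f)+\frac1d\sum_{i=1}^d\sum_{r=1}^L\mathcal D_{k-1}(f_{i,r}).\tag{3}$$
The distance to a convex cone is continuous, subadditive and positively homogeneous. Since $\bar f$ and $f_{i,r}$ are linear in $f$, the same holds for $\mathcal D_k$.

**Lemma 4.3 (Upper Bound).** If $f\in\overline{\mathrm{DSF}_j}$ is monotone on $V_k$, then $\mathcal D_k(f)\le dj\,f(V_k)$.

*Proof.*

1. It suffices to treat $f\in\mathcal N_j$. Indeed, let $f_n\to f$ with $f_n\in\mathrm{DSF}_j$, and let $\epsilon>0$. For large $n$, the function $f_n(A)+\epsilon|A|$ is monotone, so it is in $\mathcal N_j$ by Lemma 3.2. Let $n\to\infty$ and then $\epsilon\to0$.

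2. We use induction on $k$, for all $j$ at once. The case $k=0$ is trivial. If $j=0$, all functions arising in (3) are non-negative and modular, so $\mathcal D_k(f)=0$. If $j\ge1$, subadditivity lets us assume that $f=\min(h,c)$, with $h\in\mathcal N_{j-1}$ and $0<c\le h(V_k)$.

3. In scan $i$, let $r_i$ be the first step after which $h$ has reached $c$, and put $p_i=h(P_{i,r_i})<c$. For $r<r_i$ the truncation is inactive, so $f_{i,r}=h_{i,r}\in\mathcal N_{j-1}$. The values of these functions on their full blocks sum to $p_i$. The function $f_{i,r_i}$ is in $\mathcal N_j$ and has value $c-p_i$ on its block. All later $f_{i,r}$ vanish. By induction,
$$\sum_r\mathcal D_{k-1}(f_{i,r})\le d(j-1)p_i+dj(c-p_i)=djc-dp_i.$$
The second term of (3) is thus at most $djc-\sum_ip_i$.

4. Let $Y=\{i:h(G_i)\ge c\}$. If $i\notin Y$, scan $i$ passes all of $G_i$ before step $r_i$, so $h(G_i)\le p_i$. If $X$ meets $Y$, then $\bar f(X)=c$. Otherwise
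$$0\le\bar f(X)\le\sum_{i\notin Y}h(G_i)\le\sum_ip_i.$$
Comparing $\bar f$ with $c\,\mathbf 1[X\cap Y\ne\emptyset]$ gives $\delta(\bar f)\le\sum_ip_i$.

Adding steps 3 and 4 gives $\mathcal D_k(f)\le djc$. ∎

### 4.3 The Family Grows with the Number of Layers

Let $\phi$ be a non-Bernstein activation, and take $t$ and $d$ from Lemma 4.2(b). Put $\psi(x)=\phi(tdx)/\phi(td)$, so that $\psi(1)=1$. The function $X\mapsto\psi(|X|/d)$ is at some distance $\delta_0>0$ from the coverage functions.

Define $F_0(A)=|A|$ on $V_0$, and on $V_k$ define
$$F_k(A)=\psi\Bigl(\frac1L\sum_{r=1}^LF_{k-1}(A_r)\Bigr),$$
where $A_r$ is the part of $A$ in block $r$. Then $F_k\in\mathcal N_k(\{\phi\})$ and $F_k(V_k)=1$. A large $L$ makes the upper layers almost linear on most blocks, so that they do not hide the effect of the lower layers.

**Lemma 4.4 (Lower Bound).** For each $k$ there is an $L$ with $\mathcal D_k(F_k)\ge k\delta_0/2$. If $\phi'(0)<\infty$, one value of $L$ works for all $k$.

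*Proof.*

1. For an activation $\theta$ restricted to $[0,1]$, put $e(\theta)=\max_x(\theta(x)-x\theta(1))$ and
$$\theta_r(x)=\theta\Bigl(\psi\bigl(\tfrac{r-1+x}L\bigr)\Bigr)-\theta\Bigl(\psi\bigl(\tfrac{r-1}L\bigr)\Bigr)\qquad(r\in[L]).$$
If $f=\theta\circ F_k$, then $f_{i,r}=\theta_r\circ F_{k-1}$ for every $i$, and $\bar f(X)=\theta(\psi(|X|/d))$. The latter identity gives $\delta(\bar f)\ge\theta(1)\delta_0-e(\theta)$.

2. Let $\Theta_0$ consist of the identity, and let $\Theta_{\ell+1}$ be the multiset of all $\theta_r$ with $\theta\in\Theta_\ell$ and $r\in[L]$. By telescoping, $\sum_{\theta\in\Theta_\ell}\theta(1)=1$. With $E_\ell=\sum_{\theta\in\Theta_\ell}e(\theta)$, unfolding (3) gives
$$\mathcal D_k(F_k)\ge\sum_{\ell=0}^{k-1}(\delta_0-E_\ell).$$
It remains to arrange that $E_\ell\le\delta_0/2$ for $\ell<k$.

3. Write $z_r=\theta_r(1)$. For $r\ge2$, concavity of $\theta\circ\psi$ shows that every slope of $\theta_r$ is at most $z_{r-1}$. Thus $e(\theta_r)\le z_{r-1}-z_r$. Also $e(\theta_1)\le z_1$. Hence
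$$\sum_re(\theta_r)\le2z_1\le2e(\theta)+2\theta(1)\psi(1/L).$$
So $E_{\ell+1}\le2E_\ell+2\psi(1/L)$ and $E_0=0$. This gives $E_\ell\le2^k\psi(1/L)$ for $\ell<k$, which is at most $\delta_0/2$ for large $L$.

4. Suppose $s=\psi'(0)<\infty$. Put $\kappa(\theta)=\theta'(0)-\theta(1)$, which is at least $e(\theta)$. As before, $\kappa(\theta_r)\le z_{r-1}-z_r$ for $r\ge2$, while $\kappa(\theta_1)=s\theta'(0)/L-z_1$. Hence
$$\sum_r\kappa(\theta_r)\le\frac sL\bigl(\kappa(\theta)+\theta(1)\bigr).$$
For $L>s$, induction gives $E_\ell\le\sum_{\theta\in\Theta_\ell}\kappa(\theta)\le s/(L-s)$ for all $\ell$. Any multiple $L$ of $d$ with $L\ge s(1+2/\delta_0)$ then suffices. ∎

These lemmas give our first main theorem.

**Theorem 4.5 (When Depth Helps).** The following are equivalent.

(a) Every member of $\Phi$ is Bernstein.

(b) $\overline{\mathcal N(\Phi)}$ is the family of coverage functions.

(c) There is a $j$ such that $\mathcal N(\Phi)\subseteq\overline{\mathrm{DSF}_j}$.

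If these conditions fail, there is a $c>0$ such that, for every $k$, some member of $\mathcal N_k(\Phi)$ lies outside $\overline{\mathrm{DSF}_j}$ for all $j<ck$. Moreover, for every $k$, some member of $\mathcal N_{k+1}(\Phi)$ lies outside $\overline{\mathcal N_k(\Phi)}$.

*Proof.* Lemmas 4.1 and 4.2(a) show that (a) implies (b). Clearly (b) implies (c), with $j=1$.

If (a) fails and $F_k\in\overline{\mathrm{DSF}_j}$, then Lemmas 4.3 and 4.4 give $k\delta_0/2\le dj$. So (c) fails, and we may take $c=\delta_0/(2d)$.

Finally, suppose $\mathcal N_{k+1}(\Phi)\subseteq\overline{\mathcal N_k(\Phi)}$. Since activations are continuous, induction gives $\mathcal N_\ell(\Phi)\subseteq\overline{\mathcal N_k(\Phi)}$ for all $\ell$, and (c) holds. ∎

When the non-Bernstein activation has finite slope at zero, $F_k$ has $n=2^{O(k)}$ elements. The lower bound is then $\Omega(\log n)$ layers.

## 5 The Index Determines How Well DSFs Are Approximated

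### 5.1 Pairwise Surplus Controls Total Surplus

We start with a bound for one bounded unit.

**Lemma 5.1.** Let $\chi\le1$ be an activation of order $q$ with constant $K$. Then for all $s,t\ge0$,
$$\chi(s)+\chi(t)-\chi(s+t)\ge\frac{\chi(s)\chi(t)^{q-1}}{2^qK}.$$

*Proof.* We may assume $s,t>0$ and $\chi\not\equiv0$. Put $y=\chi(t)$ and $T=2t/y$. By (2) and the order condition,
$$\frac y{2t}\le\frac{\chi(t)}t-\frac{\chi(T)}T\le KM_\chi(t)\int_t^T\frac{u^{q-2}}{t^q}\,du\le\frac{KM_\chi(t)}t\Bigl(\frac2y\Bigr)^{q-1}.$$
Hence $M_\chi(t)\ge\chi(t)^q/(2^qK)$.

If $s\le t$, then $s/t\le\chi(s)/\chi(t)$, and so
$$\chi(s)+\chi(t)-\chi(s+t)\ge\chi(s)-s\chi'(t)\ge\chi(s)-\frac{\chi(s)}{\chi(t)}\,t\chi'(t)=\frac{\chi(s)M_\chi(t)}{\chi(t)}.$$
This proves the claim for $s\le t$. If $s>t$, exchange $s$ and $t$ and use $\chi(t)\chi(s)^{q-1}\ge\chi(s)\chi(t)^{q-1}$. ∎

**Theorem 5.2 (Surplus Inequality).** Let $\Phi$ have order $q$ with constant $K$, and put $C=2^{q+1}K$. Then every $f\in\overline{\mathrm{DSF}(\Phi)}$ and every non-empty $A$ satisfy
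$$\mathcal S_f(A)\le C\,|A|^{q-2}\sum_{\{a,b\}\subseteq A}\mathcal S_f(\{a,b\}).\tag{4}$$

*Proof.*

1. Fix $A$, put $n=|A|$, and consider only subsets of $A$. The functions satisfying (4) form a closed convex cone that contains all modular functions. So it suffices to show that if a monotone submodular $h$ satisfies (4), then so does $\phi\circ h$ for $\phi\in\Phi$. We may assume that $H=h(A)$ is positive.

2. Let $\beta=\phi'(H)$ and
$$\chi(x)=\phi(\min(x,H))-\beta\min(x,H).$$
Then $\chi$ is an activation and $\phi\circ h=\beta h+\chi\circ h$. The term $\beta h$ satisfies (4), so we need only treat $\chi\circ h$. Since $M_\chi(t)=M_\phi(\min(t,H))$, the function $\chi$ has order $q$ with constant $K$. If $\chi(H)=0$ we are done. Otherwise, scale $\chi$ so that its maximum $\chi(H)$ is $1$.

3. Put $y_a=\chi(h(a))\le1$ and $Y=\sum_{a\in A}y_a$. Then $\mathcal S_{\chi\circ h}(A)=Y-1\ge0$. Since $h(\{a,b\})\le h(a)+h(b)$, Lemma 5.1, averaged over the two orderings of $a$ and $b$, gives
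$$C\,\mathcal S_{\chi\circ h}(\{a,b\})\ge y_ay_b^{q-1}+y_by_a^{q-1}.$$

4. Summing over pairs and using the power mean inequality, we obtain
$$C\sum_{\{a,b\}}\mathcal S_{\chi\circ h}(\{a,b\})\ge\sum_by_b^{q-1}(Y-y_b)\ge(Y-1)\,n^{2-q}Y^{q-1}\ge n^{2-q}(Y-1).$$
This is (4) for $\chi\circ h$. ∎

The constant does not grow with depth because steps 3 and 4 do not use (4) for $h$. For coverage functions, (4) holds with $q=2$ and $C=1$ by the second Bonferroni inequality.

By Lemma 3.1(b), (4) also holds with disjoint sets in place of elements. Thus none of the strong $(A,B,C)$-functions of [4, Section 6.2] is a limit of networks over a set of finite index.

### 5.2 The Laminar Matroid Case

Inequality (4) forces a loss wherever a network imitates a truncation. We now make these losses add up.

Consider the complete tree of height $k$ in which each internal vertex has $N=5(k+1)$ children. Call a set of leaves independent if it has at most $2^h$ leaves below each vertex of height $h$. This is a laminar matroid, and its rank function $r_k$ is in $\mathcal N_k$ [4, Section 5.3].

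**Lemma 5.3.** Let $\Phi$ and $C$ be as in Theorem 5.2, and put $c=2/(5^qC)$. If $g\in\overline{\mathrm{DSF}(\Phi)}$ and $r_k/\alpha\le g\le r_k$, then $\alpha^{q-1}\ge ck$.

*Proof.* We may assume $\alpha\le k+1$.

1. For a vertex $v$, define a random set $I(v)$ of leaves. If $v$ is a leaf, $I(v)=\{v\}$. Otherwise, choose two distinct children uniformly and take the union of independent samples of their sets. At height $h$, the set $I(v)$ has size and rank $2^h$. Let $x_h=2^{-h}\,\mathbb E\,g(I(v))$, where $v$ is uniform at height $h$. Then $1/\alpha\le x_h\le1$.

2. Fix $h\ge1$ and let $n=\lceil4/x_{h-1}\rceil$. Then $n\le5/x_{h-1}\le N$. Choose $v$ uniformly at height $h$, choose $n$ distinct children uniformly, and sample their sets $I_1,\dots,I_n$ independently. Apply (4) with these sets as the elements.

3. The union of the $I_i$ has rank at most $2^h$. So their expected surplus is at least $n2^{h-1}x_{h-1}-2^h\ge2^h$. For $i\ne j$, the union $I_i\cup I_j$ is distributed as $I(v)$, so each pair has expected surplus $2^h(x_{h-1}-x_h)$. Therefore $1\le\frac12Cn^q(x_{h-1}-x_h)$, and hence
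$$x_h\le x_{h-1}-c\,x_{h-1}^q.$$

4. By convexity of $x^{1-q}$,
$$x_h^{1-q}\ge x_{h-1}^{1-q}+(q-1)x_{h-1}^{-q}(x_{h-1}-x_h)\ge x_{h-1}^{1-q}+c.$$
Thus $\alpha^{q-1}\ge x_k^{1-q}\ge ck$. ∎

For $q=2$, step 4 is the familiar estimate for the survival probability of a critical branching process.

### 5.3 Building Truncations by Composition

For the upper bounds we compose many copies of an activation, each of which may bend very little. Compositions of nearly linear maps are a standard tool in the approximation theory of deep networks [14].

**Lemma 5.4 (Sharpening).** Let $q\ge2$, and suppose $\Phi$ does not have order $q$. Then some available $\theta$ satisfies $\theta(4)\le3$ and
$$x-2x^q\le\theta(x)\le x\qquad(x\ge0).$$

*Proof.*

1. Fix $\tau\in(0,1)$. There are $\phi\in\Phi$, $t>0$ and $\lambda\ge1$ with $M_\phi(\lambda t)>\tau^{-q}\lambda^qM_\phi(t)$. Let $T$ maximize the upper semicontinuous function $M_\phi(u)/u^q$ on $[t,\lambda t]$. Then $M_\phi(u)\le(u/T)^qM_\phi(T)$ for $t\le u\le T$. For $u\le t$ we have $M_\phi(u)\le M_\phi(t)<\tau^qM_\phi(T)$.

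2. Put $\psi(x)=\tau\phi(Tx)/\phi(T\tau)$ and $\mu=M_\psi(1)$. Then $\psi(\tau)=\tau$, and $\psi(x)\le x$ for $x\ge\tau$. Thus $0<\mu\le\psi(1)\le1$. By step 1, $M_\psi(u)\le\mu u^q$ on $[\tau,1]$. Also $M_\psi\ge\mu$ on $[1,2]$. Now (2) gives
$$\psi(x)\ge x-\mu x^q\quad(\tau\le x\le1),\qquad\psi(x)\le(1-\mu/2)x\quad(x\ge2).$$

3. Let $\theta_\tau$ be the $J$-fold iterate of $\psi$, where $J=\lceil1/\mu\rceil\le2/\mu$. It is available, and $\theta_\tau(x)\le\max(x,\tau)$. For $x\in[\tau,1]$, the iterates stay in $[\tau,x]$ and each step loses at most $\mu x^q$. So $\theta_\tau(x)\ge x-2x^q$ there. The second inequality of step 2 gives $\theta_\tau(4)\le\max(2,4e^{-1/2})\le3$.

4. By Helly's selection theorem, the $\theta_\tau$ converge pointwise along some sequence $\tau\to0$. The limit $\theta$ is concave, non-decreasing and at most $x$, so it is an available activation. It satisfies the lower bound on $[0,1]$, and that bound is trivial for $x>1$. ∎

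**Lemma 5.5 (Replacing Truncations).** Let $q\ge2$. Suppose some available non-linear $\theta$ satisfies $x-Bx^q\le\theta(x)\le x$ for all $x\ge0$. Then every monotone $f\in\mathrm{DSF}_k$ is within a factor $O(k^{1/(q-1)})$ of a member of $\mathcal N(\Phi)$. The implied constant depends only on $\theta$ and $q$.

*Proof.*

1. We first make $\theta$ bounded. Choose $u>0$ with $R=u/\theta(u)>1$, and put $\theta_i(x)=R^i\theta(x/R^i)$. This function maps $[0,R^iu]$ into $[0,R^{i-1}u]$, and
$$0\le x-\theta_i(x)\le BR^{-i(q-1)}x^q.$$
The compositions $\theta_1\circ\dots\circ\theta_n$ decrease with $n$. Their limit lies between $x-Bx^q\sum_{i\ge1}R^{-i(q-1)}$ and $\min(x,u)$. After rescaling, we have an available $\chi$ and a constant $B'\ge1$ with
$$x-B'x^q\le\chi(x)\le\min(x,1).$$

2. Put $\lambda=(B'(k+1))^{1/(q-1)}$ and $\chi_\lambda(x)=\lambda\chi(x/\lambda)$. Then $\chi_\lambda(1)\ge k/(k+1)$. By concavity and monotonicity,
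$$\frac k{k+1}\min(x,1)\le\chi_\lambda(x)\le\min(x,\lambda).$$

3. By Lemma 3.2, $f$ is a $k$-layer network of truncations with no negative term. Working upward from the inputs, replace each unit $\min(h,c)$, $c>0$, by $c\,\chi_\lambda(\hat h/c)$, where $\hat h$ is the replacement of $h$. By induction, a function $g$ computed at layer $j$ satisfies
$$\Bigl(\frac k{k+1}\Bigr)^jg\le\hat g\le\lambda g.$$
For the upper bound, note that $c\,\chi_\lambda(\hat h/c)\le\min(\hat h,\lambda c)\le\lambda\min(h,c)$.

Hence $f/e\le\hat f\le\lambda f$ with $\hat f\in\overline{\mathcal N(\Phi)}$. The remark after Definition 2.2 removes the closure. ∎

### 5.4 Universality and the Approximation Exponent

We can now collect the remaining main results.

**Theorem 5.6 (Universal Activations).** The following are equivalent.

(a) Every DSF is in $\overline{\mathrm{DSF}(\Phi)}$.

(b) The function $\min(|A|,2)$ on three elements is in $\overline{\mathrm{DSF}(\Phi)}$.

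(c) $\alpha_\Phi(k)$ is bounded in $k$.

(d) $q(\Phi)=\infty$.

When they hold, $\alpha_\Phi(k)=1$ for all $k$.

*Proof.* Clearly (a) implies (b). The function in (b) has surplus $1$ on its ground set and none on pairs, so (b) implies (d) by Theorem 5.2. Lemma 5.3 shows that (c) implies (d).

Assume (d). Apply Lemma 5.4 with $q=2,3,\dots$ and take a pointwise convergent subsequence. The limit $\theta$ is available, is at most $x$, equals $x$ on $[0,1)$, and has $\theta(4)\le3$. By concavity its fixed points form an interval $[0,x_0]$ with $1\le x_0\le3$. For $x>x_0$, the iterates of $\theta$ at $x$ decrease to a fixed point and stay at least $x_0$. So the iterates converge to $\min(x,x_0)$.

All truncations are therefore available, and $\mathcal N\subseteq\overline{\mathcal N(\Phi)}$. This gives (a). With Lemma 3.2 it also gives $\alpha_\Phi(k)=1$, and hence (c). ∎

**Theorem 5.7 (Approximation Exponent).** If $q(\Phi)<\infty$, then as $k\to\infty$,
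$$\alpha_\Phi(k)=k^{\frac1{q(\Phi)-1}+o(1)}.$$
If $\Phi$ has order $2$, then $\alpha_\Phi(k)=\Theta(k)$.

*Proof.* For every order $q$ of $\Phi$, Lemma 5.3 gives $\alpha_\Phi(k)=\Omega(k^{1/(q-1)})$. For every $q$ with $2\le q<q(\Phi)$, Lemmas 5.4 and 5.5 give $\alpha_\Phi(k)=O(k^{1/(q-1)})$.

It remains to show that $\alpha_\Phi(k)=O(k)$ always holds. Apply Lemma 5.5 to $\{1-e^{-x}\}$ with $q=2$. By Lemma 4.2(a), every monotone $k$-layer DSF is then within a factor $O(k)$ of a coverage function. Now use Lemma 4.1. ∎

Theorem 4.5 concerns exact representation and limits. The next result measures the gain from depth as a ratio.

**Theorem 5.8 (How Much Depth Helps).**

(a) If $\Phi$ has order $2$ with constant $K$, then every member of $\mathcal N(\Phi)$ is within a factor $64K^2$ of a coverage function.

(b) If $q(\Phi)>2$, then for all $j\ge1$ and $\alpha\ge1$, some member of $\mathcal N(\Phi)$ is not within a factor $\alpha$ of any monotone member of $\mathrm{DSF}_j$.

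*Proof.* Part (a) is proved in Appendix A. For (b), fix $q$ with $2<q<q(\Phi)$. By Lemmas 5.4 and 5.5, $r_k$ is within a factor $O(k^{1/(q-1)})$ of some $f_k\in\mathcal N(\Phi)$.

Suppose $f_k$ is within a factor $\alpha$ of a monotone $j$-layer DSF. By the previous proof, that DSF is within a factor $O(j)$ of a coverage function. On the other hand, $\{1-e^{-x}\}$ has order $2$ by Lemma 3.4. So Lemmas 4.1 and 5.3 show that coverage functions miss $r_k$ by a factor $\Omega(k)$. Hence $\alpha j=\Omega(k^{1-1/(q-1)})$, which fails for large $k$. ∎

## 6 Applications to Common Activations

The table treats activations from [4, Section 3.1], up to rescaling and an additive constant. Each row holds both with and without non-negative biases.

| Activation | Bernstein | Index | $\alpha_\Phi(k)$ |
|---|---|---|---|
| $x^\gamma$ with $0<\gamma<1$; $\log(1+x)$; $1-e^{-x}$ | yes | $2$ | $\Theta(k)$ |
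| $\log2-\log(1+e^{-x})$ | no | $2$ | $\Theta(k)$ |
| $\tanh x$; logistic; inverse of $y+y^3/3$ | no | $3$ | $\Theta(\sqrt k)$ |
| soft minimum $x(1+x^a)^{-1/a}$ with $a>1$ | no | $a+1$ | $\Theta(k^{1/a})$ |
| $\min(x,1)$; $\min(x,\sqrt x)$ | no | $\infty$ | $1$ |

To verify the entries, write $\rho=-\phi''$. By (1), a non-linear Bernstein function has $\rho$ positive, convex and strictly decreasing.

1. In the first row, $\rho$ is decreasing. Lemma 3.4 gives order $2$, and Theorem 5.7 applies.

2. In the second row, $\rho=1/(4\cosh^2(x/2))$ is also decreasing. However $\rho'(0)=0$, so this activation is not Bernstein.

3. The logistic function is a rescaled $\tanh$ plus a constant. For $\tanh$, for the inverse $y(x)$ of $y+y^3/3$, and for the soft minimum, $\rho$ is respectively
$$\frac{2\tanh x}{\cosh^2x},\qquad\frac{2y}{(1+y^2)^3},\qquad\frac{(a+1)x^{a-1}}{(1+x^a)^{2+1/a}}.$$
Each vanishes at $0$, so none of these activations is Bernstein. Lemma 3.4 gives the orders $q=3$, $3$ and $a+1$. Each activation lies between $x-x^q$ and $x$, so Lemmas 5.3 and 5.5 give matching bounds. Theorem 5.7 then shows that the index equals $q$.

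4. In the last row, $M_\phi(1/2)=0<M_\phi(1)$, so there is no finite order.

All four possible behaviors described by our theorems thus occur in this list. Square-root networks compute only coverage functions. Networks from the second row have an infinite depth hierarchy, yet stay within a factor $64$ of coverage functions. Sigmoid networks gain an unbounded factor from depth, yet remain an unbounded factor away from general DSFs. Truncation networks reach every DSF.

For $\tanh$ we can be more explicit. Suppose a network of any size approximates $\min(|A|,2)$ on three elements with maximum error $\epsilon$. Then (4) gives $1-4\epsilon\le48\cdot9\epsilon$, so $\epsilon\ge1/436$. Also, $\tanh$ itself can serve as $\chi$ in Lemma 5.5. The proof of Theorem 5.8(b) therefore gives a $k$-layer $\tanh$ network that every monotone $j$-layer DSF misses by a factor $\Omega(\sqrt k/j)$.

Finally, the index of a finite set of activations is the largest index of a member. Mixing finitely many non-universal activations thus never gives universality. In contrast, learning the exponent $a$ of the soft minimum, with no upper limit, does.

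## 7 Conclusions and Future Work

We have shown that the choice of activations changes the DSF family even when width and depth are unlimited. The Bernstein property decides whether depth collapses. The index decides universality and fixes the exponent of the best approximation to general DSFs.

Three questions remain. Theorem 5.8 does not cover sets that have index $2$ without having order $2$. Theorem 4.5 gives a lower bound of $ck$ layers, and we do not know for which activations all $k$ layers can be needed. Lastly, we have not counted units, and a deep network with Bernstein activations may be much smaller than any SCMM that computes the same function.

## A Networks of Order Two Are Close to Coverage Functions

The first step below uses the equivalence of quasi-concave and concave functions, familiar from interpolation theory [3].

**Lemma A.1.** Let $\phi$ have order $2$ with constant $K$, and put $\lambda=64K^2$. Then there is a Bernstein activation $b$ with
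$$b(x)\le\phi(x)\le\lambda\,b(x/\lambda)\qquad(x\ge0).$$

*Proof.* If $\phi$ is linear, take $b=\phi$. Otherwise the order condition makes $M=M_\phi$ positive everywhere.

1. Put $\widetilde M(t)=\inf_{s>0}M(s)(1+t^2/s^2)$. Taking $s=t$ gives $\widetilde M\le2M$. Monotonicity for $s\ge t$, and the order condition for $s<t$, give $\widetilde M\ge M/K$.

2. As a function of $z=t^2$, $\widetilde M$ is concave and non-decreasing. It is at most $2\phi(\sqrt z)$, so it tends to $0$ at $0$ and is $o(z)$ at infinity. It is therefore a mixture of truncations:
$$\widetilde M(t)=\int_{(0,\infty)}\min(t^2/s^2,1)\,\nu(ds)$$
for a non-negative measure $\nu$. The ratio of $t^2/(t+s)^2$ to $\min(t^2/s^2,1)$ lies in $[1/4,1]$. Hence
$$\frac{M(u)}{u^2}=w(u)\int\frac{\nu(ds)}{(u+s)^2},\qquad\text{where }\tfrac12\le w(u)\le4K.$$

3. Let $\beta=\lim_{x\to\infty}\phi(x)/x$ and $T_s(x)=\int_x^\infty w(u)(u+s)^{-2}\,du$. By (2) and Tonelli's theorem,
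$$\phi(x)=\beta x+\int x\,T_s(x)\,\nu(ds).$$
The integrals of $(u+s)^{-2}$ over $[0,x]$ and over $[x,\infty)$ have ratio $x/s$. So $T_s(0)/T_s(x)-1$ lies between $x/(8Ks)$ and $8Kx/s$, that is,
$$\frac{T_s(0)}{1+8Kx/s}\le T_s(x)\le\frac{T_s(0)}{1+x/(8Ks)}.$$

4. Define
$$b(x)=\beta x+\int\frac{x\,T_s(0)}{1+8Kx/s}\,\nu(ds).$$
Step 3 gives $b(x)\le\phi(x)\le\lambda b(x/\lambda)$. For $c>0$ we have $x/(1+cx)=\int_0^\infty(1-e^{-vx})\,c^{-2}e^{-v/c}\,dv$. So $b$ has the form (1) and is Bernstein. ∎

*Proof of Theorem 5.8(a).* In a network for $f\in\mathcal N(\Phi)$, replace each $\phi$ by the function $b$ of Lemma A.1. Write $\hat h$ for the replacement of each intermediate function $h$. If $\hat h\le h\le\lambda\hat h$, then
$$b(\hat h)\le\phi(h)\le\phi(\lambda\hat h)\le\lambda\,b(\hat h).$$
Conic combinations preserve these inequalities, so $\hat f\le f\le\lambda\hat f$ by induction. By Lemma 4.2(a), $\hat f$ is a coverage function. ∎
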